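\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\epsilon}
\def\A{{\mathcal A}}
\def\Ot{\widetilde O}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}

\title[Rate of convergence of extremes]{A sharp lower bound on the rate of
convergence of the extremes of a light--tailed random difference equation
with constant additive term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(R_n)$ be the stationary solution of $R_n=M_nR_{n-1}+q$, where $q>0$ is
a constant and the multipliers are iid copies of a non--degenerate $M$ with
values in $[0,1]$. Let $\Delta_n$ be the Kolmogorov distance between the
Gumbel law and $\max_{k\le n}R_k$ under the best linear normalization. We
prove that $\limsup_n(\ln n)^2\Delta_n\ge\kappa$ for every such $M$, with an
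explicit constant $\kappa\approx0.26$, and we give examples showing that
$\kappa$ cannot be increased. If $M$ has no atom at $1$, then in fact
$\sum_n\Delta_n/n=\infty$. If it has one, then $\Delta_n\to0$ exactly when
$\E[(1-M)^{-1};M<1]=\infty$. In particular, Hitczenko's convergence theorem
for these maxima needs an additional hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

The random difference equation
\begin{equation}\label{rde}
R_n=M_nR_{n-1}+Q_n,\qquad n\ge1,
\end{equation}
driven by iid copies $(M_n,Q_n)$ of a non--negative vector $(M,Q)$, has two
quite different regimes. If $\P(M>1)>0$, then under standard assumptions the
stationary law has a power tail \cite{kesten}, and the partial maxima
$R_n^*=\max_{1\le k\le n}R_k$ have a Fr\'echet limit \cite{dhrrdv}. If
$M\le1$, $\P(M<1)>0$, and $Q$ is bounded, then the tail decays at least
exponentially \cite{gg}. For the second regime, with constant $Q$, Hitczenko
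\cite{hit} stated that under mild conditions on $M$ there are $a_n>0$ and
$b_n$ for which
\begin{equation}\label{conv}
\P(a_n(R_n^*-b_n)\le x)\longrightarrow G(x):=\exp(-e^{-x}).
\end{equation}

We ask how accurate the approximation \eqref{conv} can be. For independent
observations such questions are classical. The best error is of order
$1/\ln n$ for normal samples \cite{hall} and is $O(1/n)$ for exponential
samples \cite{hallw}; see \cite{canto} for gamma samples and \cite{dhr} for a
general theory. These results start from second order information about the
tail. For \eqref{rde} with constant $Q$ the general results
\cite{gg,hw,h,kol1,kol2} describe only the logarithm of the tail. Exact
asymptotics are known when $M$ is $\operatorname{Beta}(\alpha,1)$, see
\cite{ii} and its references, and for several classes of $Q$ with
approximately exponential tails \cite{bdim,dim}. We know of no earlier
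estimate of the error in \eqref{conv}.

An atom of $M$ at $1$ makes the tail roughly exponential, so one might hope
that a well chosen $M$ gives an error polynomially small in $n$. We show that
for constant $Q$ no $M$ with values in $[0,1]$ gives an error
$o((\ln n)^{-2})$. The order $(\ln n)^{-2}$ is attained, and we find the
infimum of the constant in front of it. The lower bound requires no
regularity of $M$.

The reason is a conflict between two sources of error. The atom at $1$
produces lattice oscillations in the tail. Mass of $M$ just below $1$ damps
them, but it also bends the tail away from an exponential. The main point of
the proof is that the rest of the law of $M$ cannot be tuned to cancel the
oscillations. The same argument leads to a necessary and sufficient condition
for \eqref{conv} when $M$ has an atom at $1$, and this condition does not
follow from the hypotheses of \cite{hit}.

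\section{Rate of convergence}

Throughout, $Q\equiv q>0$ and
\begin{equation}\label{Mass}
0\le M\le1,\qquad M\mbox{ is non--degenerate}.
\end{equation}
The sequence $(R_n)_{n\ge0}$ is the stationary solution of \eqref{rde}, so
each $R_n$ has the law of $R=q(1+M_1+M_1M_2+\cdots)$. We write
\[
p=\P(M=1),\qquad \lambda=-\ln p\in(0,\infty],
\]
and
\[
\Delta_n=\inf_{a>0,\,b}\ \sup_x\big|\P(a(R_n^*-b)\le x)-G(x)\big|.
\]
With $g=G'$ denoting the Gumbel density, put
\begin{equation}\label{kappa}
\kappa=\min_{a,b\in\mathbb R}\ \max_{x\in\mathbb R}\ g(x)\,|x^2+ax+b|.
\end{equation}
Numerically, $\kappa\approx0.26$.

\begin{thm}\label{lower}
For every $M$ satisfying \eqref{Mass},
\[
\limsup_{n\to\infty}\,(\ln n)^2\Delta_n\ge\kappa.
\]
If in addition $p=0$, then $\sum_n\Delta_n/n=\infty$.
\end{thm}

\begin{thm}\label{example}
Let $M$ equal $1$ with probability $p=e^{-\lambda}\in(0,1)$ and otherwise have
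the $\operatorname{Beta}(\alpha,1)$ distribution. If
\begin{equation}\label{ccond}
c:=\alpha\,\frac{e^\lambda-1}{\lambda}>2+\frac{\lambda^2}{2\pi^2},
\end{equation}
then $(\ln n)^2\Delta_n\to c\kappa/2$.
\end{thm}

For $\alpha=2$ condition \eqref{ccond} holds for every $\lambda>0$, and
$c\to2$ as $\lambda\to0$. Hence
\[
\inf_M\ \limsup_{n\to\infty}\,(\ln n)^2\Delta_n=\kappa .
\]
The infimum may be taken over all $M$ satisfying \eqref{Mass}, or over the
smaller class of \cite{hit}, in which also $\P(M=0)=0$ and the right endpoint
of $M$ is $1$.

\begin{thm}\label{test}
Assume \eqref{Mass} and $p>0$. If
\begin{equation}\label{int}
\E\Big[\frac1{1-M};\,M<1\Big]=\infty,
\end{equation}
then \eqref{conv} holds with $a_n=\lambda/q$ and suitable $b_n$. If
\eqref{int} fails, then no linear normalization of $R_n^*$ has a
non--degenerate limit law.
\end{thm}

For instance, there is no limit when $M$ is uniform on $\{1/2,1\}$, although
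this $M$ satisfies the hypotheses of \cite[Theorem~1]{hit}. The gap is in
\cite[Section~3.1]{hit}, where the interpolation weights $\alpha_n$ may depend
on $x$. We do not use the results of that paper.

\section{Proof of Theorem~\ref{lower}}

By scaling we take $q=1$ from now on, and we set $T(u)=\P(R>u)$. Constants may
depend on the law of $M$. There are four steps:
\begin{itemize}
\item[(i)] we replace $R_n^*$ by a maximum of independent variables, with an
error $O(n^{-1/2})$;
\item[(ii)] for $p>0$ we express their tail in terms of $R$, to high accuracy;
\item[(iii)] we show that too fast a convergence forces $p>0$ and makes the
non--real singularities of $\E e^{zR}$ weaker than poles;
\item[(iv)] we prove that this is impossible.
\end{itemize}

We will use the known relations (cf.\ \cite{air} and
\cite[Corollary~4.1]{kol1})
\begin{equation}\label{log}
T(u)\ge p^u\quad(u>0),\qquad \lim_{u\to\infty}u^{-1}\ln T(u)=-\lambda .
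\end{equation}
The first is obtained from the event $M_1=\dots=M_{\lfloor u\rfloor}=1$. For
the upper bound in the second, take $m<1$ close to $1$ and round each $M_k$ up
to $m$ or $1$. This gives $R\le\sum_{j\ge0}m^j\tilde N_j$ with iid
$\tilde N_j$ such that $\P(\tilde N_j>i)=\P(M>m)^i$. So $\E e^{sR}<\infty$
whenever $e^s\P(M>m)<1$.

\subsection{An approximating independent sequence}

Let $F_n(u)=\P(R_n^*\le u)$ and $F_0=1$. The function $e^{-\gamma}$ below is a
phantom distribution function in the sense of O'Brien \cite{ob}; see also
\cite{djl}.

\begin{lem}\label{phantom}
There is a distribution function $e^{-\gamma}\ge 1-T$ such that
\[
\sup_u|F_n(u)-e^{-n\gamma(u)}|=O(n^{-1/2}).
\]
\end{lem}

\begin{proof}
Let $(X_n)$ solve \eqref{rde} with $X_0=0$, and let $F_n^0(u)=\P(X_n^*\le u)$.
Each $R_k$ is a non--decreasing function of the independent variables
$R_0,M_1,M_2,\dots$, so the $R_k$ are associated \cite{epw} and
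$F_{n+m}\ge F_nF_m$. Monotonicity in the starting point gives $F_n\le F_n^0$
and, with the Markov property, $F^0_{n+m}\le F^0_nF^0_m$. Thus
$F_n^m\le F_{nm}\le(F_m^0)^n$, and $e^{-\gamma}:=\sup_nF_n^{1/n}$ satisfies
\begin{equation}\label{sandwich}
F_n\le e^{-n\gamma}\le F_n^0,\qquad n\ge1 .
\end{equation}
These inequalities persist if $\gamma$ is replaced by its right--continuous
version.

Now run $X$ and $R$ with independent multipliers until
$\sigma=\min\{k:X_k\ge R_k\}$, and with common multipliers afterwards. We
claim that $\E\sigma<\infty$. Above $L=2/(1-\E M)$ the chain $R$ has drift at
most $-1$, so from $x$ it enters $[0,L]$ in mean time at most $x$. Choose
$m_1<m_2$ with $\P(M\le m_1)\P(M\ge m_2)>0$, and $\ell\ge2$ with
$m_1^\ell L\le m_2-m_1$. If $R_k\le L$ and the next $\ell$ multipliers are at
most $m_1$ for $R$ and at least $m_2$ for $X$, then
$X_{k+\ell}\ge R_{k+\ell}$. Each such attempt succeeds with a fixed positive
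probability, and a failed one ends with $R_{k+\ell}\le L+\ell$. This proves
the claim.

By stationarity the numbers
\begin{equation}\label{dj}
d_j(u):=F_j(u)-F_{j+1}(u)=\P(R_0>u,\ R_1\le u,\dots,R_j\le u)
\end{equation}
decrease in $j$. Their sum is at most $1$, so $d_j\le1/(j+1)$. For $m<n$ the
coupling gives
\[
F_n^0\le\P(\sigma>m)+F_{n-m}\le\frac{\E\sigma}m+\frac m{n-m}+F_n .
\]
Take $m=\lfloor\sqrt n\rfloor$ and use \eqref{sandwich}.
\end{proof}

\subsection{Clusters of exceedances}

In this subsection $p>0$. Let $U$ have the law of $M$ given $M<1$, let
$\P(N=j)=(1-p)p^{j-1}$ for $j\ge1$, and put
\[
w(\delta)=\P(U\ge1-\delta).
\]
Stopping the series for $R$ at the first multiplier less than $1$, a standard
device (see \cite[Lemma~1.2]{vervaat}), gives
\begin{equation}\label{NY}
R\stackrel d=N+Y,\qquad Y=UR,
\end{equation}
with $N,U,R$ independent on the right. Also
\begin{equation}\label{step}
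T(u+1)=pT(u)+(1-p)\P(Y>u).
\end{equation}
Since $\P(Y>u)\le\P(U>m)T(u)+T(u/m)$ for $0<m<1$, \eqref{log} yields
\begin{equation}\label{ratio}
\P(Y>u)=o(T(u)),\qquad T(u+1)/T(u)\to p .
\end{equation}
Let $Z_0\stackrel d=R$ and $Z_i=U_iZ_{i-1}+N_i$, where the $(U_i,N_i)$ are iid
copies of $(U,N)$, independent of $Z_0$. Define
\[
I_r(u)=\P(Z_0>u,\ Z_1\le u,\dots,Z_r\le u),\qquad I_0=T.
\]

\begin{lem}\label{cluster}
Let $p>0$ and $\delta_u=(\ln u)^5/u$. For each fixed $r\ge0$, as $u\to\infty$,
\[
\gamma(u)=(1-p)I_r(u)+O\big(w(\delta_u)^{r+1}+u^{-3}\big)\,T(u).
\]
In particular, $\gamma(u)\sim(1-p)T(u)$.
\end{lem}

\begin{proof}
Let $n=\lceil e^{0.8\lambda u}\rceil$. By Lemma~\ref{phantom} and \eqref{dj},
\[
\gamma(u)=\frac1n\sum_{j<n}d_j(u)+O\big(nT(u)^2+n^{-3/2}\big).
\]
By \eqref{log} the error is $O(u^{-3})T(u)$, and so is the contribution of the
terms with $j<u$.

For $j\ge1$ the event in \eqref{dj} requires $M_1<1$. Given $M_1<1$, the path
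splits into increasing runs of lengths $N_1,N_2,\dots$, each beginning with a
multiplier less than $1$. The last values in these runs are $Z_1,Z_2,\dots$,
where $Z_0=R_0$. Hence for $u\le j<n$
\[
(1-p)I_n(u)\le d_j(u)\le(1-p)I_r(u)+T(u)\P(N_1+\dots+N_r>u).
\]
It remains to bound the probability, given $Z_0>u$, that $Z_i>u$ for some
$r<i\le n$.

Let $\ell=\lceil\ln^2u\rceil$ and $Z_i^0=Z_i-U_1\cdots U_iZ_0$. The $Z_i^0$
are independent of $Z_0$, and $Z_i^0\le Z_i\stackrel d=R$. Each of the events
\[
Z_0>u+\ell,\qquad\max_{i\le\ell}N_i>\ell,\qquad U_1\cdots U_\ell>\tfrac1{20},
\qquad\max_{i\le n}Z_i^0>0.9u
\]
has conditional probability $O(u^{-3})$. For the first use \eqref{ratio}; the
others have probabilities at most $\ell p^\ell$, $20(\E U)^\ell$ and
$nT(0.9u)$. Suppose that none of them occurs. For $\ell<i\le n$ we have
$Z_i\le(u+\ell)/20+0.9u\le u$. For $r<i\le\ell$ we have
$Z_i\le U_1\cdots U_{r+1}(u+\ell)+\ell^2$, which can exceed $u$ only if
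$U_1,\dots,U_{r+1}\ge1-\delta_u$.
\end{proof}

\subsection{Consequences of fast convergence}

Let $P_*(x)=x^2+a_*x+b_*$ attain the minimum in \eqref{kappa}. By Chebyshev's
alternation argument, $gP_*$ takes the values $\pm\kappa$ with alternating
signs at some points $y_1<y_2<y_3$. (Otherwise some linear function has the
sign of $P_*$ wherever $g|P_*|=\kappa$, and subtracting a small multiple of it
lowers the maximum.) A suitable positive multiple of the second divided
difference at these points therefore has weights $\mu_i$ satisfying
\begin{equation}\label{mu}
\sum\mu_i=\sum\mu_iy_i=0,\qquad\sum\mu_iy_i^2=\kappa,\qquad
\sum\frac{|\mu_i|}{g(y_i)}=1 .
\end{equation}
Let $\Lambda$ be the triangular probability density on $[y_1,y_3]$ with mode
$y_2$. Its second derivative is the measure with mass $2\mu_i/\kappa$ at
$y_i$.

Put $H=-\ln\gamma$ and
\[
V(t)=\inf\{u:H(u)\ge t\},\qquad W(t)=\int V(t+y)\Lambda(y)\,dy .
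\]
By \eqref{log} and Lemmas~\ref{phantom} and~\ref{cluster},
$H(u)/u\to\lambda$. Thus $V(t)/t\to1/\lambda$, where $1/\infty=0$. Since
$e^{-n\gamma}=G(H-\ln n)$, Lemma~\ref{phantom} provides $a_t>0$ and $b_t$
with
\begin{equation}\label{unif}
\sup_u\big|G(H(u)-t)-G(a_t(u-b_t))\big|\le
\eps(t):=\Delta_{\lfloor e^t\rfloor}+Ce^{-t/2}.
\end{equation}

Suppose that $\sum\Delta_n/n<\infty$, so that $\eps$ is integrable. For
$n\le m\le2n$ we have $\Delta_m\le2\Delta_n+O(n^{-1/2})$, because $G^{m/n}$
is a translate of $G$ and $x^{m/n}$ is $2$--Lipschitz on $[0,1]$. It follows
that $\eps(t)\to0$. Inverting \eqref{unif} we get, uniformly for bounded $y$,
\[
\big|a_t(V(t+y)-b_t)-y\big|\le(1+o(1))\,\eps(t)/g(y).
\]
Now $W'(t)=-\int V(t+y)\Lambda'(y)\,dy$ is locally Lipschitz, and
$W''(t)=\frac2\kappa\sum\mu_iV(t+y_i)$ for almost all $t$. By \eqref{mu},
\begin{equation}\label{W}
a_tW'=1+O(\eps),\qquad V=W+O(W'),\qquad
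|(\ln W')'|\le\Big(\frac2\kappa+o(1)\Big)\eps .
\end{equation}
So $W'$ has a finite positive limit, which must be $1/\lambda$. In particular
$p>0$. This proves the second assertion of Theorem~\ref{lower}.

For the first assertion we will use the function and the points
\[
\psi(z)=\E e^{zR}\quad(\re z<\lambda),\qquad z_k=\lambda+2\pi ik\quad
(k\in\mathbb Z).
\]

\begin{pr}\label{fast}
If $\limsup(\ln n)^2\Delta_n<\kappa$, then $p>0$ and the following holds.
\begin{itemize}
\item[(A)] We have $w(\delta)=O(\delta)$, and there is $\beta\in(0,1)$ such
that for each $k\ge1$
\[
\psi(z)=O\big((\lambda-\re z)^{-\beta}\big)\quad\mbox{as }z\to z_k,\
\re z<\lambda .
\]
\end{itemize}
\end{pr}

\begin{proof}
The preceding argument applies, so $p>0$. By \eqref{W} there is $c_0\in(1,2)$
with $|(\ln W')'|\le c_0t^{-2}$ for almost all large $t$. Integrating,
\[
|\ln(\lambda W'(t))|\le c_0/t,\qquad a_t=\lambda+O(1/t),\qquad
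\lambda V(t)\le t+c_0\ln t+O(1).
\]
As $V(H(u)+1)\ge u$ and $\gamma\sim(1-p)T$, the last inequality gives
\begin{equation}\label{tau}
\tau(u):=e^{\lambda u}T(u)=O(u^{c_0}).
\end{equation}
Taking $t=H(u)$ in \eqref{unif} gives $H(u+y)-H(u)=a_ty+O(u^{-2})$. Hence
\begin{equation}\label{loc}
e^{\lambda y}\frac{\gamma(u+y)}{\gamma(u)}=1+s(u)y+O(u^{-2}),\qquad
s(u)=O(1/u).
\end{equation}
Here and below the estimates are uniform in $0\le y\le2$.

We have to transfer \eqref{loc} from $\gamma$ to $T$. For $j\ge1$ we have
$\P(Y>j)\ge w(\frac1{j+1})T(j+1)$, so \eqref{step} implies
\[
\tau(j+1)\ge\tau(j)\big(1+(1-p)w(\tfrac1{j+1})\big).
\]
Thus $\tau(j)\ge\tau(1)(1+(1-p)w(1/j))^{j-1}$, and \eqref{tau} shows that
$w(1/j)=O(j^{-1}\ln j)$. Write $\Ot$ for a bound that holds up to a power of
$\ln u$. Lemma~\ref{cluster} with $r=0$ and $r=1$ turns \eqref{loc} into
\begin{align}
e^{\lambda y}\,T(u+y)/T(u)&=1+\Ot(u^{-1}),\label{locT}\\
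e^{\lambda y}\,I_1(u+y)/I_1(u)&=1+s(u)y+\Ot(u^{-2}).\label{locI}
\end{align}

Next we remove the logarithm from the bound on $w$. The law of $Z_0$ is the
mixture of those of $1+R$ and $1+Y$ with weights $p$ and $1-p$. Since
$U_1\le1$,
\[
I_1(u+1)\ge pI_1(u)+(1-p)\,\P(u<Y\le u+2)\,\P(U_1(u+3)+N_1\le u+1).
\]
The last factor tends to $1$, and
\[
\P(u<Y\le u+2)\ge w(\tfrac1{u+1})\,\big(T(u+1)-T(u+2)\big).
\]
On the other hand, $I_1(u+1)-pI_1(u)=O(T(u)/u)$ by \eqref{locI}. In view of
\eqref{ratio}, this gives $w(\delta)=O(\delta)$.

Now consider $J(u)=T(u)-I_1(u)=\P(Z_0>u,Z_1>u)$, and fix $h\in(0,1]$. Let
$\ell=\lceil\ln^2u\rceil$ and $E=\{N_1\le\ell,\ U_1\ge1-3\ell/u\}$, so that
$\P(E)=\Ot(u^{-1})$. Outside $E$, the inequality $Z_1>u$ requires $N_1>\ell$
or $Z_0>u+\ell$. Therefore, for $v\in\{u,u+h\}$,
\[
J(v)=\E[T(x_v);E]+O(u^{-3})T(u),\qquad x_v=\max\{v,(v-N_1)/U_1\}.
\]
On $E$ we have $x_u\ge u$ and $h\le x_{u+h}-x_u\le h/U_1=h+\Ot(u^{-1})$.
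Applying \eqref{locT} at $x_u$ we obtain
\[
e^{\lambda h}J(u+h)-J(u)=\Ot(u^{-2})T(u).
\]
Together with \eqref{locI} and \eqref{tau}, this shows that for any fixed
$\beta\in(c_0-1,1)$
\begin{equation}\label{second}
\tau(u+2h)-2\tau(u+h)+\tau(u)=\Ot(u^{c_0-2})=O(u^{\beta-1}).
\end{equation}
Finally, with $\zeta=\lambda-z$,
\begin{equation}\label{lap}
\frac{\psi(z)-1}z=\int_0^\infty e^{-\zeta u}\tau(u)\,du .
\end{equation}
Taking Laplace transforms in \eqref{second}, we see that
$(e^{\zeta h}-1)^2$ times this integral is $O((\re\zeta)^{-\beta})$ for
bounded $\zeta$ with $\re\zeta>0$. If $h=1/(2k)$, then
$(e^{\zeta h}-1)^2\to4$ as $z\to z_k$, and (A) follows.
\end{proof}

\subsection{Singularities of the moment generating function}

The next proposition completes the proof of Theorem~\ref{lower}. Its part (B)
will be used for Theorem~\ref{test}.

\begin{pr}\label{rigid}
Let $0<p<1$. Then {\rm(A)} cannot hold, and neither can the following.
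\begin{itemize}
\item[(B)] Both $\E(1-U)^{-1}$ and $\E e^{\lambda Y}$ are finite, and
$(1-v)\psi(vz_k)\to0$ as $v\uparrow1$ for each $k\ge1$.
\end{itemize}
\end{pr}

\begin{proof}
Assume (A) or (B), and in case (B) put $\beta=1$. We will continue $\psi$ to a
sector of opening greater than $\pi$, in which it grows too slowly to be
non--zero. By \eqref{NY},
\begin{equation}\label{fe}
\psi(z)=\varphi(z)\,\E\psi(Uz),\qquad
\varphi(z)=\frac{1-p}{e^{-z}-p},
\end{equation}
where $\varphi(z)=\E e^{zN}$ for $\re z<\lambda$. The function $\varphi$ is
$2\pi i$--periodic, has simple poles at the $z_k$, and is bounded on any set
at a positive distance from them.

For an integer $K\ge1$ write $\psi=P_K+z^Kf$, where $P_K$ is the Taylor
polynomial of $\psi$ at $0$ of degree $K-1$. Then \eqref{fe} becomes
\begin{equation}\label{feK}
f=\varphi\cdot(e_K+\A_Kf),\qquad\A_Kf(z):=\E[U^Kf(Uz)].
\end{equation}
Here $e_K(z)=z^{-K}(\E P_K(Uz)-P_K(z)/\varphi(z))$. This function is entire,
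because near $0$ it equals $f/\varphi-\A_Kf$. If $\Omega$ is a bounded open
set, star--shaped about $0$, then $\A_K$ acts on the space $H^\infty(\Omega)$
of bounded analytic functions with norm at most $\E U^K$, which tends to $0$
as $K\to\infty$.

\smallskip
\emph{Rays without a pole.} Let $\Omega$ be a thin neighborhood of a segment
that starts at $0$ and contains no pole. For large $K$ the right--hand side of
\eqref{feK} is a contraction on $H^\infty(\Omega)$. Its fixed point agrees
with $f$ near $0$, by uniqueness of the fixed point on a small disc. So $\psi$
continues analytically to $\Omega$.

\smallskip
\emph{The ray through $z_k$, for large $k$.} Let $S$ be the union, over
$0\le v<1$, of the open discs with center $vz_k$ and radius $(1-v)\lambda/2$.
This set is convex and contains $0$. On $S$ we have $|z|\le|z_k|$, and
$\lambda-\re z$ is comparable to $|z-z_k|$. For $F$ analytic on $S$ put
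\[
\|F\|=\sup_{z\in S}|1-z/z_k|^\beta|F(z)|.
\]
Then $\|f\|<\infty$; in case (B) this follows from
$|\psi|\le|\varphi|\,\E e^{\lambda Y}$. Note that
\begin{equation}\label{dom}
|F(mz)|\le\|F\|(1-m)^{-\beta},\qquad z\in S\cup\{z_k\},\quad0\le m<1,
\end{equation}
and that $\E(1-U)^{-\beta}<\infty$ in both cases. Moreover $f/\varphi\to0$ as
$z\to z_k$ along the ray. By dominated convergence in \eqref{feK},
$e_K(z_k)+\A_Kf(z_k)=0$. Thus on $S$
\begin{equation}\label{mod}
f(z)=\varphi(z)\big(e_K(z)-e_K(z_k)+\A_Kf(z)-\A_Kf(z_k)\big).
\end{equation}

Fix $L>1$. Let $\Omega$ be the union of $S$ and a neighborhood of $[0,Lz_k]$
so thin that $z_k$ is the only pole in $\overline\Omega$. By the maximum
principle, the right--hand side of \eqref{mod} maps $H^\infty(\Omega)$ into
itself with Lipschitz constant at most
$2\E U^K\sup_{\partial\Omega}|\varphi|$. For large $K$ it has a fixed point
$\tilde f$. The difference $D=f-\tilde f$ satisfies $\|D\|<\infty$ and
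\begin{equation}\label{D}
D(z)=\varphi(z)\,\E\big[U^K(D(Uz)-D(Uz_k))\big],\qquad z\in S.
\end{equation}
We claim that $D=0$ if first $k$ and then $K$ are chosen large. Write
$t=|1-z/z_k|$. From \eqref{dom} and \eqref{D},
\begin{equation}\label{far}
t^\beta|D(z)|\le2t^\beta|\varphi(z)|\;\E[U^K(1-U)^{-\beta}]\;\|D\|,
\end{equation}
and the expectation tends to $0$ as $K\to\infty$. In case (B),
$t|\varphi(z)|$ is bounded on $S$, and the claim follows.

In case (A) we use \eqref{far} only for $|z-z_k|\ge1$, where
$t^\beta|\varphi|$ is again bounded. To treat the other points, note that
$|D|\le2\|D\|(1-m)^{-\beta}$ on the disc with center $mz_k$ and radius
$(1-m)\lambda/2$. The Schwarz lemma and \eqref{dom} give
\[
|D(mz)-D(mz_k)|\le4\|D\|(1-m)^{-\beta}\min\Big\{1,\frac x{1-m}\Big\},
\qquad x=\frac{2t|z_k|}\lambda .
\]
The right--hand side is a decreasing function of $1-m$, and
$w(\delta)\le C_0\delta$ for all $\delta>0$. So the expectation in \eqref{D}
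has modulus at most
\[
4C_0\|D\|\int_0^\infty\delta^{-\beta}\min\{1,x/\delta\}\,d\delta
=\frac{4C_0}{\beta(1-\beta)}\,x^{1-\beta}\|D\|.
\]
For $|z-z_k|\le1$ periodicity gives $|\varphi(z)|\le C_1/(t|z_k|)$. Hence, for
these $z$,
\[
t^\beta|D(z)|\le C_2|z_k|^{-\beta}\|D\|,
\]
with $C_2$ independent of $k$ and $K$. For large $k$, and then large $K$, we
get $\|D\|\le\|D\|/2$. This proves the claim, and so $\psi$ continues to
$\Omega$. The threshold for $k$ does not depend on $L$. Large negative $k$ are
handled by conjugation.

\smallskip
\emph{Growth.} The continuations obtained above are consistent, since sets
that are star--shaped about $0$ have connected intersections. They cover every
ray from $0$ except finitely many, all in the right half--plane. So there is
$\omega\in(0,\pi/2)$, not the argument of a pole, such that $\psi$ is analytic
and satisfies \eqref{fe} in a neighborhood of the closed sector
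$\Sigma=\{re^{i\theta}:r\ge0,\ \omega\le|\theta|\le\pi\}$.

The edges of $\Sigma$ and the circles of radii $r_j=(2j+1)\pi$, $j$ large,
stay away from the poles, so $|\varphi|\le B$ on all of them for some
$B\ge1$. Let $\mathcal M(r)=\max\{|\psi(z)|:z\in\Sigma,\ |z|\le r\}$, and
choose $m<1$ with $B\,\P(U>m)\le1/2$. By the maximum principle and
\eqref{fe},
\[
\mathcal M(r_j)\le\tfrac12\mathcal M(r_j)+B\mathcal M(mr_j).
\]
Hence $\mathcal M(r)\le2B\mathcal M(\frac{1+m}2r)$ for all large $r$, and
$\mathcal M(r)=O(r^d)$ for some $d$.

Put $\rho=2(\pi-\omega)/\pi>1$. The function
$\Psi(\zeta)=\psi(-\zeta^\rho)(1+\zeta)^{-d\rho}$ is analytic for
$\re\zeta>0$, and bounded and continuous for $\re\zeta\ge0$. Since $R\ge1$, we
have $0<\Psi(\zeta)\le\exp(-\zeta^\rho)$ for $\zeta>0$. For any $s>0$ the
Phragm\'en--Lindel\"of principle, applied in each of the two quadrants, shows
that $e^{s\zeta}\Psi(\zeta)$ is bounded. It is therefore bounded by its
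supremum on the imaginary axis, which does not depend on $s$. Letting
$s\to\infty$ gives $\Psi(1)=0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{example}}

Call a function \emph{regular} if, for some real constants $e_0,e_1,e_2$, it
equals
\[
u^ce^{-\lambda u}\big(e_0+e_1u^{-1}+e_2u^{-2}+o(u^{-2})\big),\qquad
u\to\infty .
\]
We show that $T$ and $\gamma$ are regular with $e_0>0$, and then compute
$\Delta_n$.

\subsection{The stationary tail}

Now $\P(U\le m)=m^\alpha$. The function
$\chi(z)=\E\psi(Uz)$ satisfies $z\chi'=\alpha(\psi-\chi)$, so \eqref{fe} gives
the familiar formula (see e.g.\ \cite{bdim})
\[
\psi(z)=\varphi(z)\exp\Big(\alpha\int_0^z\frac{\varphi(s)-1}s\,ds\Big).
\]
In the rectangle $\lambda/2\le\re s<\lambda$, $|\im s-2\pi k|\le\pi$ we have,
uniformly in $k$,
\[
\frac{\alpha\varphi(s)}s=\frac{c\lambda/z_k}{z_k-s}+O(1).
\]
For $k\ne0$, condition \eqref{ccond} gives
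\[
0<\re\frac{c\lambda}{z_k}\le c_*:=\frac{c\lambda^2}{\lambda^2+4\pi^2}<c-2 .
\]
For $z$ in the $k$th rectangle, integrate along the polygonal path through
$0$, $\lambda/2$, $\lambda/2+i\im z$ and $z$. On the vertical piece
$\int\varphi(s)\,ds/s=O(1)$ by an integration by parts, because $\varphi$ has
the bounded primitive $\E[e^{sN}/N]$ there. The term $-\alpha/s$ contributes a
factor $O(|z|^{-\alpha})$. We obtain
\begin{equation}\label{psik}
|\psi(z)|\le C|k|^{-\alpha}|z-z_k|^{-1-c_*},\qquad k\ne0 .
\end{equation}
Near $\lambda$, the function $(\lambda-z)^{c+1}\psi(z)/z$ is analytic and does
not vanish. Hence in the rectangle with $k=0$
\begin{equation}\label{psi0}
\frac{\psi(z)}z=\sum_{j=0}^2\beta_j(\lambda-z)^{j-c-1}
+O(|\lambda-z|^{2-c}),\qquad\beta_0>0 .
\end{equation}
We apply the inversion formula
\[
T(u)=\frac1{2\pi i}\int_{\re z=\lambda-1/u}e^{-zu}\,\frac{\psi(z)}z\,dz .
\]
Since $c>2$, the three powers in \eqref{psi0} are integrable on the whole
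line, and they contribute $\beta_je^{-\lambda u}u^{c-j}/\Gamma(c+1-j)$. By
\eqref{psik} and \eqref{psi0}, what remains after subtracting them contributes
$O(e^{-\lambda u}u^{\max\{c_*,c-3\}})=o(e^{-\lambda u}u^{c-2})$. So $T$ is
regular with $e_0>0$.

\subsection{The effect of clustering}

Conditioning on $Z_0$ and $N_1$, and then integrating by parts, we find
\begin{align*}
I_1(u)&=\E(1-N/u)_+^\alpha\ \E[(u/R)^\alpha;R>u]\\
&=\E(1-N/u)_+^\alpha\Big(T(u)-\frac\alpha u\int_0^\infty
(1+y/u)^{-\alpha-1}T(u+y)\,dy\Big).
\end{align*}
Thus $I_1$ is regular, with the same $e_0$ as $T$.

Next, $I_1(u)-I_2(u)=\P(Z_0>u,Z_1\le u,Z_2>u)$. Given $Z_0>u$, the excess
$Z_0-u$ has uniformly exponentially bounded tails, and converges in law to an
exponential variable $\xi$ with parameter $\lambda$. Substitute
$U_i=1-s_i/u$; the density of $s_i$ is $\frac\alpha u(1-s_i/u)^{\alpha-1}$.
The event $Z_2>u$ requires $s_1,s_2<Z_0-u+N_1+N_2$. So the region
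$\max(s_1,s_2)>u/2$ has an exponentially small conditional contribution, and
dominated convergence applies on its complement:
\[
u^2\,\frac{I_1(u)-I_2(u)}{T(u)}\to\alpha^2\int_0^\infty\!\!\int_0^\infty
\P(\xi+N_1\le s_1,\ \xi+N_1+N_2>s_1+s_2)\,ds_1ds_2<\infty .
\]
Hence $I_2$ is regular. As $w(\delta)=O(\delta)$, Lemma~\ref{cluster} with
$r=2$ shows that $\gamma$ is regular too. In other words,
\begin{equation}\label{H0}
H(u)=H_0(u)+o(u^{-2}),\qquad
H_0(u)=\lambda u-c\ln u+h_0+\frac{h_1}u+\frac{h_2}{u^2}.
\end{equation}

\subsection{The best normalization}

Let $\eps_n=c/(2\ln^2n)$. Define $b_n\sim\lambda^{-1}\ln n$ by
$H_0(b_n)=\ln n$, and let $a_n=H_0'(b_n)$. Taylor's formula gives
$H(b_n+x/a_n)-\ln n=x+\eps_nx^2+o(\eps_n)$ uniformly for $|x|\le3\ln\ln n$. By
Lemma~\ref{phantom},
\begin{equation}\label{edge}
F_n(b_n+x/a_n)=G(x)+\eps_nx^2g(x)+o(\eps_n)
\end{equation}
in that range. At its endpoints both sides are within $o(\eps_n)$ of $0$ or
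$1$, so by monotonicity \eqref{edge} holds uniformly on $\mathbb R$.

Replacing $x$ by $x+\eps_n(a_*x+b_*)$ changes the right--hand side of
\eqref{edge} to $G(x)+\eps_ng(x)P_*(x)+o(\eps_n)$. Therefore
$\Delta_n\le(\kappa+o(1))\eps_n$.

Conversely, suppose that $F_n(b_n+x/a_n)-G(a_n'x+b_n')=O(\eps_n)$ uniformly in
$x$. Taking $x=0$ and $x=1$ shows that $a_n'-1$ and $b_n'$ are $O(\eps_n)$. At
$x=y_i$ the difference then equals
\[
g(y_i)\big(\eps_ny_i^2-(a_n'-1)y_i-b_n'\big)+o(\eps_n).
\]
Multiply by $\mu_i/g(y_i)$ and sum over $i$. By \eqref{mu}, one of the three
differences has modulus at least $(\kappa-o(1))\eps_n$. Hence
$\Delta_n\sim\kappa\eps_n$. \qed

\section{Proof of Theorem~\ref{test}}

We first reduce the theorem to the condition
\begin{equation}\label{exp}
T(u+y)/T(u)\to e^{-\lambda y}\quad\mbox{as }u\to\infty,\mbox{ for every }y.
\end{equation}
By Lemma~\ref{cluster} it is equivalent to $H(u+y)-H(u)\to\lambda y$. By
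Lemma~\ref{phantom} this implies \eqref{conv} with $a_n=\lambda$ and
$b_n=V(\ln n)$.

Conversely, suppose that $R_n^*$ has a non--degenerate limit. Then so do the
maxima of independent variables with distribution function $e^{-\gamma}$. That
distribution is unbounded and has an exponentially small tail, so the limit is
of type I \cite[Theorems~1.4.2 and~1.6.2]{llr}, and $\Delta_n\to0$. Take
$t=H(u)$ in \eqref{unif}. Since $H(u+1)-H(u)\to\lambda$ by \eqref{ratio}, we
get $a_t\to\lambda$, and then \eqref{exp}.

It remains to show that \eqref{exp} is equivalent to $\E(1-U)^{-1}=\infty$. We
will use the fact that $\varphi(\lambda v)$ is comparable to $1/(1-v)$ for
$0\le v<1$.

\subsection{Finite expectation}

Choose $m<1$ with $\E[\varphi(\lambda U);U>m]\le1/2$. For $0<s<\lambda$ the
increasing function $\chi(s)=\E e^{sY}$ satisfies
\[
\chi(s)=\E[\varphi(sU)\chi(sU)]\le\tfrac12\chi(s)+\psi(\lambda m).
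\]
Hence $\E e^{\lambda Y}<\infty$. As $\P(N>x)\le p^{x-1}$ for all real $x$,
\eqref{NY} shows that $\tau(u)=e^{\lambda u}T(u)$ is bounded. If \eqref{exp}
held, we would have $\tau(u+h)-\tau(u)\to0$ for each $h$. Taking Laplace
transforms with $h=1/(2k)$ and using \eqref{lap}, we would get
$(1-v)\psi(vz_k)\to0$ for each $k\ge1$. This is (B), which is excluded by
Proposition~\ref{rigid}.

\subsection{Infinite expectation}

Fix $k\ne0$ and let
$\theta=\limsup_{v\uparrow1}|\psi(vz_k)|/\psi(v\lambda)\le1$. Since
$\E\psi(Uv\lambda)\ge\E\varphi(Uv\lambda)\to\infty$, we also have
$\limsup|\E\psi(Uvz_k)|/\E\psi(Uv\lambda)\le\theta$. Moreover
$|\varphi(vz_k)|/\varphi(v\lambda)\to\lambda/|z_k|<1$. So \eqref{fe} forces
$\theta=0$. That is, for each $\eps>0$ there is $C_\eps$ with
\begin{equation}\label{small}
|\psi(vz_k)|\le\eps\,\psi(v\lambda)+C_\eps,\qquad0\le v<1 .
\end{equation}

For $j\in\mathbb Z$ put $B_j(u)=\E[e^{z_jY};Y\le u]$. Summing over the values
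of $N$ in \eqref{NY} gives
\[
\E[e^{z_jR};\,u<R\le u+1]=\frac{1-p}p\,B_j(u).
\]
By \eqref{ratio}, $B_0(u)$ is comparable to $e^{\lambda u}T(u)$ and
$B_0(u+1)\sim B_0(u)$. It suffices to prove that $B_k=o(B_0)$ for each
$k\ne0$. Indeed, the probability measures on $(0,1]$ proportional to
$e^{\lambda y}\P(R-u\in dy)$ then converge to the uniform one, because their
Fourier coefficients do. Together with \eqref{ratio} this gives \eqref{exp}.

Write $Y=\sum_{i\ge1}\Pi_iN_i$ with $\Pi_i=U_1\cdots U_i$. Fix a small
$\eta>0$, and let $\sigma$ be the first $i$ with $\Pi_i\le1-\eta$. Then
$Y=X+\Pi_\sigma R'$, where $X=\sum_{i<\sigma}\Pi_iN_i$ and $R'$ is a copy of
$R$ independent of $(X,\Pi_\sigma)$. For large fixed $L$,
\[
\E[e^{\lambda Y};X\le u<Y]\le B_0(u+L)-B_0(u)
+\E[e^{\lambda X};X\le u]\ \E[e^{\lambda(1-\eta)R};R>L],
\]
and $\E[e^{\lambda X};X\le u]\le B_0(u+L)/\P(R\le L)$. Letting $u\to\infty$
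and then $L\to\infty$, we see that the left--hand side is $o(B_0(u))$. So for
every $j$
\begin{equation}\label{Bj}
B_j(u)=\E[e^{z_jX}\psi(z_j\Pi_\sigma);X\le u]+o(B_0(u)).
\end{equation}
Given $\sigma$, $X$ and $\Pi_{\sigma-1}=v\in(1-\eta,1]$, the variable
$\Pi_\sigma$ is distributed as $vU$ conditioned on $vU\le1-\eta$. The
conditional mean of $\psi(\lambda\Pi_\sigma)$ is therefore at least
\[
A_\eta=\E\big[\varphi(\lambda(1-\eta)U);\,U\le1-\eta\big],
\]
which tends to infinity as $\eta\to0$ by monotone convergence. Now
\eqref{small} and \eqref{Bj}, with $j=k$ and $j=0$, give
\[
\limsup_{u\to\infty}\frac{|B_k(u)|}{B_0(u)}\le\eps+\frac{C_\eps}{A_\eta}.
\]
Let $\eta\to0$ and then $\eps\to0$. \qed

\section{Remarks}

{\bf1.} For independent gamma variables with shape parameter $3$, \eqref{H0}
holds with $c=2$, and the computation following it gives
$(\ln n)^2\Delta_n\to\kappa$. So Theorem~\ref{lower} says that, in the sense
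of the upper limit, no multiplier satisfying \eqref{Mass} does better than
independent sums of three exponential variables.

{\bf2.} The proof of Lemma~\ref{phantom} gives $F_n^0-F_n=O(n^{-1/2})$.
All three theorems therefore also hold for the sequence started at $R_0=0$.

{\bf3.} Theorem~\ref{lower} does not extend to arbitrary light--tailed $Q$.
Let $M$ take the values $0$ and $1$, and let $Q$ be exponential and
independent of $M$. The peaks of $(R_n)$ between consecutive zeros of $(M_n)$
are then iid exponential variables, and their number up to time $n$ is
binomial up to a bounded error. So $\Delta_n$ is bounded by a negative power
of $n$.

{\bf4.} We do not know whether some $M$ gives equality in
Theorem~\ref{lower}. We also do not address for which $M$ without an atom at
$1$ the convergence \eqref{conv} holds. Whenever it does,
Theorem~\ref{lower} shows that the error is not
$O\big((\ln n)^{-1}(\ln\ln n)^{-1-\eps}\big)$ for any $\eps>0$.

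\end{document}
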